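# Occupancy Designs Achieve Minimax Optimality up to Absolute Constants in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-weighted regression is the usual route to sharp horizon dependence in reinforcement learning (RL) with linear features. Kitamura et al. (2023) used it to obtain a sample complexity of $\widetilde O(d^2H^3/\varepsilon^2)$, for $\varepsilon\le 1/H$, in discounted linear Markov decision processes (MDPs) with a generative model. We determine the minimax sample complexity of this problem up to absolute constants. It is
$$\Theta\!\left(\frac{d\,(d+\log(1/\delta))\,BH^2}{\varepsilon^2}\right),$$
where $2B$ bounds the span of the optimal value function and $B=H$ is the unrestricted case. The upper bound holds for all $\varepsilon\le H$. Given a sample budget, our algorithm needs no knowledge of $B$. It collects its data before seeing the reward and returns deterministic stationary policies. It replaces variance weights by a G-optimal design over occupancy measures, learned for increasing horizons. We also obtain an average-reward guarantee without logarithmic losses, and the dependence on the number of sampling rounds up to constants.

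## 1. Introduction

Linear MDPs (Jin et al., 2020) are a basic model of generalization in RL. Given a generative model, the central quantity is the number of samples needed to find an $\varepsilon$-optimal policy with probability $1-\delta$. Weisz et al. (2022) proved the lower bound $\Omega(d^2H^3/\varepsilon^2)$, where $d$ is the feature dimension and $H=(1-\gamma)^{-1}$. The main theorem of Kitamura et al. (2023) matches it up to three logarithmic factors, for $\varepsilon\le1/H$ and with a non-stationary policy.

Their algorithm, VWLS-MDVI, weights its regression by the variance of the optimal value function. These weights require a preliminary estimate of that function, so they carry a fixed cost and serve a single reward. The guarantee also stays the same on MDPs whose optimal values vary much less than $H$. We therefore ask: *what is the exact order of the sample complexity, and how much must the learner know to attain it?*

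Write $D=d+\log(1/\delta)$. We show that the answer is $dD\,BH^2/\varepsilon^2$. Theorems 5.3 and 6.1 improve the earlier theorem in four ways.

1. **There is no logarithmic gap.** The upper and lower bounds agree up to absolute constants, including their dependence on $\delta$.
2. **The bound adapts to the span.** The factor $H^3$ becomes $BH^2$, and the algorithm is not told $B$.
3. **One dataset serves all rewards.** Sampling does not use the reward, and the guarantee is simultaneous over linear rewards.
4. **The restrictions disappear.** Every $\varepsilon\le H$ is allowed, and the policy is greedy for a single linear function.

Section 4 introduces our main tool, the *occupancy design*. Every approximate solution of a Bellman equation has small total variance along trajectories. A design built from occupancy measures therefore controls the noise of all these functions at once. The true occupancy measures are unknown, but a constant-factor approximation is enough.

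Section 5 shows how such an approximation at one horizon yields one at a longer horizon, without accumulating constants. This gives Occupancy-Design Bellman Residual Minimization (`OD-BRM`). Section 6 gives the lower bounds. All proofs are in the appendices.

## 2. Related Work

**Table 1.** Bounds for discounted linear MDPs, with $D=d+\log(1/\delta)$ and $1\le B\le H$.

| Result | Samples | Accuracy |
|---|---|---|
| VWLS-MDVI (Kitamura et al., 2023) | $O\big(\frac{d^2H^3}{\varepsilon^2}\log\log d\,\log H\,\log\frac{dH}{\delta}\big)$ | $\varepsilon\le1/H$ |
| **`OD-BRM` (Theorem 5.3)** | $O(dD\,BH^2/\varepsilon^2)$ | $\varepsilon\le H$ |
| Lower bound (Weisz et al., 2022) | $\Omega(d^2H^3/\varepsilon^2)$ for $B=H$ | $\varepsilon/H$ below a constant |
| **Lower bound (Theorem 6.1)** | $\Omega(dD\,BH^2/\varepsilon^2)$ | $\varepsilon\le H/512$ |

**Linear MDPs with a Generative Model.** Lattimore et al. (2020), Taupin et al. (2022) and Liu et al. (2025) use G-optimal designs over single state-action pairs and incur at least $H^4$. Yang and Wang (2019) and Wang et al. (2021) reach $H^3$ under an additional anchor assumption. To our knowledge, the bound of Kitamura et al. (2023) is the best published one for general linear MDPs.

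**Sharp Tabular Bounds.** The total variance argument goes back to Azar et al. (2013). Li et al. (2020) covered the full accuracy range, and Zurek and Chen (2024) obtained optimal span-based rates. Zurek and Chen (2026) settled the tabular problem up to constants for nonadaptive sampling. They note that existing methods for adapting to an unknown span would add an iterated logarithm. Our preference for solutions of small span follows Bartlett and Tewari (2009) and Zurek and Chen (2025). Our results do not imply the tabular ones, because general features force a quadratic dependence on $d$.

**Designs and Confidence Sets.** Wagenmaker and Jamieson (2022) and Qiao and Wang (2023) use designs targeting the expected features of policies in episodic MDPs. In that setting, Wagenmaker et al. (2022) showed that reward-free and reward-aware learning have the same dependence on $d$. Testing candidate linear kernels against a class of value functions appears in Zhang et al. (2024). Multiplying temporal-difference errors by an instrument is the idea behind LSTD (Bradtke and Barto, 1996).

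**Limited Adaptivity.** Our horizon schedule resembles the grids used in batched bandits (Perchet et al., 2016; Gao et al., 2019). Johnson et al. (2024) prove that $\Omega(\log\log d)$ batches are needed under the weaker assumption of linearly realizable action values.

**Computational Complexity.** Like Kitamura et al. (2023), we count only samples. `OD-BRM` searches over transition kernels and solves nonconvex problems, so it asks for more computation than their design oracle does. We make no claim about running time.

## 3. Preliminaries

The state space $\mathcal X$ is measurable, the action space $\mathcal A$ is finite, and $\mathcal Z=\mathcal X\times\mathcal A$. Functions on these spaces are bounded and measurable, and a function on $\mathcal X$ is also viewed as one on $\mathcal Z$. For vectors, $|\cdot|$ is the Euclidean norm. The letter $C$ denotes an absolute constant that may change between occurrences.

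For $h\ge1$ let $\gamma_h=1-1/h$, so that $\gamma=\gamma_H$. Policies are deterministic and stationary unless called *Markov*, in which case they may be randomized and time-dependent. For a kernel $Q$, write $(Qv)(z)=\int v(x)\,Q(dx|z)$ and $Q_\pi q=Q[q(\cdot,\pi(\cdot))]$. A policy is $\varepsilon$-optimal if $\|v^*-v^\pi\|_\infty\le\varepsilon$. The span of $v$ is $\operatorname{sp}(v)=\sup v-\inf v$. Greedy policies break ties in a fixed order.

### 3.1 Linear MDP and G-Optimal Design

Let $\phi:\mathcal Z\to\mathbb R^d$ be a known feature map whose range is bounded and spans $\mathbb R^d$. Put
$$\mathcal L=\{\phi^\top\theta:\theta\in\mathbb R^d\},\qquad \mathcal L_1=\{f\in\mathcal L:\|f\|_\infty\le1\}.$$
Let $\mathcal P$ be the set of probability kernels of the form $\phi^\top\mu$, where $\mu$ is a vector of finite signed measures.

**Assumption 3.1 (Linear MDP).** The unknown kernel $P$ belongs to $\mathcal P$, and the reward $r$ belongs to $\mathcal L_1$.

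For $Q\in\mathcal P$ and any $v$ we have $Qv\in\mathcal L$. In particular, $1=P1\in\mathcal L$.

**Theorem 3.2 (Kiefer and Wolfowitz, 1960).** Every compact set $\Psi$ spanning $\mathbb R^d$ carries a finitely supported distribution $\rho$ such that $G=\sum_\psi\rho(\psi)\psi\psi^\top$ is invertible and $\psi^\top G^{-1}\psi\le d$ on $\Psi$.

For a bounded spanning set, the same holds with $2d$ in place of $d$: apply the theorem to the closure and move the support points slightly.

### 3.2 Minimax Sample Complexity

A query at $z$ returns an independent draw from $P(\cdot|z)$. A *round* is a list of queries, all chosen before any of their answers is seen.

Fix $B\in[1,H]$. Let $n_R^*$ be the least $n$ with the following property. For every feature map of dimension $d$ and every known reward, some algorithm always makes at most $n$ queries in at most $R$ rounds, and returns an $\varepsilon$-optimal Markov policy with probability at least $1-\delta$ whenever $P\in\mathcal P$ and $\operatorname{sp}(v^*)\le2B$.

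The choice $B=H$ imposes no condition on the span, and $R=\infty$ imposes none on the rounds. Define
$$N_R=\max\left\{\frac{BH^2}{\varepsilon^2},\ \Big(\frac{BH}{\varepsilon}\Big)^{2^R/(2^R-1)}\right\}.\tag{1}$$

## 4. Occupancy Designs

This section constructs a sampling distribution under which Bellman residuals can be estimated uniformly, with no logarithmic loss.

### 4.1 Occupancy Norm

A *$(Q,h)$-occupancy* is a measure on $\mathcal Z$ of the form
$$\nu(g)=\big((I-\gamma_hQ_\pi)^{-1}g\big)(z)$$
for some policy $\pi$ and initial pair $z$. Its mass is $h$. Define
$$\|g\|_{Q,h}=\sup_\nu\nu(|g|).$$
This is the supremum of the optimal action-value function for the reward $|g|$. It satisfies $\|g\|_\infty\le\|g\|_{Q,h}\le h\|g\|_\infty$.

**Lemma 4.1.**

(a) If $h\le h'$, then $\|g\|_{Q,h'}\le(h'/h)\|g\|_{Q,h}$.

(b) Consider the MDP with kernel $Q$, any bounded reward $g$, and discount $\gamma_h$. Given $q$, let $v=\max_aq$ and $e=g+\gamma_hQv-q$. Then $\|q^*-q\|_\infty\le\|e\|_{Q,h}$, and the greedy policy of $q$ is $2\|e\|_{Q,h}$-optimal.

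### 4.2 Occupancy Kiefer–Wolfowitz Theorem

The next theorem supplies a random query $Z$ together with an instrument $Y$.

**Theorem 4.2 (Occupancy design).** For every kernel $Q$ and $h\ge1$, there is a distribution of $(Z,Y)\in\mathcal Z\times\mathbb R^d$ such that:

1. $\|f\|_{Q,h}\le|\mathbb E[Yf(Z)]|$ for all $f\in\mathcal L$;
2. $|Y|\le2dh$;
3. $\mathbb E[(y^\top Y)^2g(Z)]\le2dh\|g\|_{Q,h}$ for all unit vectors $y$ and all $g\ge0$.

We fix one such distribution and call it the *$(Q,h)$-design*. When $Q$ is known, drawing from it costs no queries.

We would like to take $Q=P$. To describe an adequate substitute, let
$$\mathcal G=\{|f_1+f_2f_3|:f_1,f_2,f_3\in\mathcal L_1\}.$$
This class is closed under multiplication by scalars in $[0,1]$. It includes products because the variance $Pv^2-(Pv)^2$ is in general quadratic in $\phi$. (The variance estimation step of Kitamura et al. (2023) treats this function as linear. We use no result from that paper.)

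**Definition 4.3 (Proxy).** A kernel $Q$ is an *$h$-proxy* if, for all $g\in\mathcal G$,
$$\|g\|_{Q,h}\le2\max\{1,\|g\|_{P,h}\}\quad\text{and}\quad\|g\|_{P,h}\le2\max\{1,\|g\|_{Q,h}\}.$$

Every kernel is a $1$-proxy, since $\|\cdot\|_{Q,1}=\|\cdot\|_\infty$. For the design of an $h$-proxy, normalizing to $\|f\|_\infty=1$ gives
$$\|f\|_{P,h}\le2\|f\|_{Q,h}\le2|\mathbb E[Yf(Z)]|\qquad(f\in\mathcal L).\tag{2}$$

### 4.3 Estimation of Bellman Residuals

Let $\mathcal W=\mathcal L_1^4\times[0,1]$. It lies in the unit ball of $\mathcal L^4\times\mathbb R$, whose norm $\|\cdot\|$ is the maximum of the norms of the five components. For $w=(f_0,f_1,f_2,f_3,c)$, a discount $\beta$, and $K\in\mathcal P$, set
$$g_w=|f_1+f_2f_3|-c,\qquad q_w=g_w+f_0,\qquad v_w=\max_aq_w,\qquad e_w^K=\beta Kv_w-f_0.$$
Thus $e_w^K\in\mathcal L$ is the Bellman residual of $q_w$ for the reward $g_w$ and kernel $K$. Also,
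$$\|v_w\|_\infty\le3,\qquad\|v_w-v_{w'}\|_\infty\le5\|w-w'\|.$$

The routine `Sample`$(Q,h,\beta,\eta,\delta)$ draws
$$n=\big\lceil C_0\,d\,(d+\log(1/\delta))\,h/\eta^2\big\rceil$$
independent pairs $(Z_i,Y_i)$ from the $(Q,h)$-design. In one round it obtains $X_i'\sim P(\cdot|Z_i)$. Define
$$\widehat F(w)=\frac1n\sum_{i=1}^nY_i\big(\beta v_w(X_i')-f_0(Z_i)\big),\qquad F_K(w)=\mathbb E[Ye_w^K(Z)].$$
Then $\widehat F(w)$ is an unbiased estimate of $F_P(w)$.

**Theorem 4.4 (Accuracy of `Sample`).** There is an absolute constant $C_0\ge1$ with the following property. Let $Q$ be an $h$-proxy, $\beta\in[\gamma_h,1]$, $\eta\in(0,1]$, and $\lambda\ge1$. With probability at least $1-\delta$,
$$|\widehat F(w)-F_P(w)|\le\eta\big(\sqrt\lambda+|F_P(w)|\big)\quad\text{for all }w\in\mathcal W\text{ with }ch\le\lambda.\tag{3}$$

## 5. Occupancy-Design Bellman Residual Minimization

We use Theorem 4.4 first to lengthen the horizon of a proxy, and then to find a policy.

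### 5.1 Learning the Proxy

Each $K\in\mathcal P$ defines a continuous map $w\mapsto Kv_w$ from $\mathcal W$ to $\mathcal L$. These maps lie in a space that is separable under the uniform norm. Fix a countable list $\mathcal P_0\subset\mathcal P$ whose maps are dense among them. This makes the following selection measurable.

For $h'>h$, the routine `Lift`$(Q,h,h',\delta)$ sets $\eta=h/(32h')$ and runs `Sample`$(Q,h,\gamma_{h'},\eta,\delta)$. It returns the first $K\in\mathcal P_0$ such that
$$|\widehat F(w)-F_K(w)|\le2\eta\big(1+|F_K(w)|\big)\quad\text{for all }w\in\mathcal W\text{ with }c=0.\tag{4}$$
If there is none, it returns $Q$.

**Theorem 5.1 (Accuracy of `Lift`).** If $Q$ is an $h$-proxy, then the output is an $h'$-proxy with probability at least $1-\delta$.

The cost is $O(dD\,h'^2/h)$. The output is a proxy with the same factor $2$ as the input, so the step can be repeated.

### 5.2 Learning the Policy

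Suppose that `Sample`$(Q,h,\gamma,\eta,\delta)$ has been run. For a reward $r$ and a scale $b\ge1$, let
$$\mathcal W_r(b)=\Big\{\Big(f,\tfrac{1+r}{2b},0,0,c\Big):f\in\mathcal L_1,\ 0\le c\le\tfrac1b\Big\}\subset\mathcal W.$$
The routine `Plan`$(r)$ finds the smallest $b\in\{1,2,4,\dots\}$ such that
$$\min_{w\in\mathcal W_r(b)}|\widehat F(w)|\le\eta\sqrt{1+h/b}.\tag{5}$$
It returns the greedy policy of $q_w$ for a minimizer $w$. If no scale qualifies, it returns an arbitrary policy.

**Theorem 5.2 (Accuracy of `Plan`).** Let $Q$ be an $h$-proxy with $h\le H$, let $\eta\le1/2$, and fix $B\ge1$. With probability at least $1-\delta$, for every $r\in\mathcal L_1$ with $\operatorname{sp}(v_r^*)\le2B$, the policy `Plan`$(r)$ has suboptimality at most
$$64\,\eta\,\frac Hh\sqrt{B^2+hB}.$$

The selected scale never exceeds the first power of two that is at least $B$. The proof therefore needs (3) at only one scale, which is why adapting to the span costs nothing.

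### 5.3 The Complete Algorithm

> **Algorithm 1: `OD-BRM`$(N,R,H,\delta)$**
>
> 1. Set $\bar h_k=2^{k-R}N^{1-2^{-k}}$, $h_k=\min\{H,\max\{1,\bar h_k\}\}$, and $\delta_k=2^{k-R-1}\delta$. Choose any $Q_0\in\mathcal P_0$.
> 2. For $k=1,\dots,R-1$: if $h_k=h_{k-1}$, set $Q_k=Q_{k-1}$. Otherwise set $Q_k=$ `Lift`$(Q_{k-1},h_{k-1},h_k,\delta_k)$.
> 3. Run `Sample`$(Q_{R-1},h_{R-1},\gamma,\eta,\delta_R)$ with $\eta=2^{-7}\sqrt{h_{R-1}/N}$.
> 4. For any reward $r$ supplied afterwards, return $\widehat\pi_r=$ `Plan`$(r)$.

**Theorem 5.3 (Sample complexity of `OD-BRM`).** Let $N,H\ge1$, let $\delta\in(0,1)$, and let $R\ge1$ be an integer. Under Assumption 3.1, `OD-BRM` makes at most $C\,dDN$ queries in at most $R$ rounds. For each $B\in[1,H]$, with probability at least $1-\delta$,
$$\|v_r^*-v_r^{\widehat\pi_r}\|_\infty\le H\max\left\{\sqrt{\frac BN},\ \frac{B}{N^{1-2^{-R}}}\right\}\tag{6}$$
simultaneously for all $r\in\mathcal L_1$ with $\operatorname{sp}(v_r^*)\le2B$.

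Consequently, $n_R^*\le C\,dDN_R$ for every $\varepsilon\in(0,H]$. For $R=\lceil\log_2\log_2(4H)\rceil$,
$$n_\infty^*\le n_R^*\le C\,\frac{d\,(d+\log(1/\delta))\,BH^2}{\varepsilon^2}.$$

Taking $B=H$ gives the setting of Kitamura et al. (2023). Since the bound contains no $\log H$, the discounted reduction of Wang et al. (2022) also yields the following result.

**Corollary 5.4 (Average reward).** Suppose that $\rho^*+u=\max_a(r+Pu)$ for a constant $\rho^*$ and a function $u$ with $\operatorname{sp}(u)\le B$, where $1\le B\le N$. Run `OD-BRM` with $H=N$ and $R=\lceil\log_2\log_2(4N)\rceil$. With probability at least $1-\delta$, the lower limiting average reward of $\widehat\pi_r$ is at least $\rho^*-3\sqrt{B/N}$ from every state.

## 6. Lower Bounds

**Theorem 6.1.** Let $d\ge3$, $H\ge4$, $B\in[1,H]$, $\varepsilon\le H/512$, and $\delta\le1/16$.

(a) $n_\infty^*\ge C^{-1}dD\,BH^2/\varepsilon^2$.

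(b) If also $d\ge2^{12}\log^2(4B)$, then $n_R^*\ge C^{-1}dDN_R$ for every $R\ge1$.

For $B=H$, the $d^2$ term of (a) is due to Weisz et al. (2022). Our instances combine their hypercube of actions with the two-state chain of Jaksch et al. (2010).

Under the respective conditions, Theorems 5.3 and 6.1 give
$$n_\infty^*=\Theta\big(dD\,BH^2/\varepsilon^2\big),\qquad n_R^*=\Theta(dDN_R).$$
The lower bounds allow the learner to know $r$ and $B$ in advance, so this knowledge is worth at most a constant factor. For $B=H$, two rounds are enough when $\varepsilon\le\sqrt H$. At $\varepsilon=H/512$, part (b) shows that $\log_2\log H-O(1)$ rounds are needed to come within a fixed factor of $n_\infty^*$.

## 7. Conclusion

We determined the minimax sample complexity of discounted linear MDPs with a generative model up to absolute constants. Occupancy designs attain it without knowing the span and without seeing the reward during sampling. It remains open whether a computationally efficient algorithm has the same guarantee, and how many rounds are needed when $d$ is much smaller than $\log^2B$.

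## Appendix A. Proofs of Lemma 4.1 and Theorem 4.2

**Proof of Lemma 4.1.** (a) Put $U=(I-\gamma_hQ_\pi)^{-1}$ and $U'=(I-\gamma_{h'}Q_\pi)^{-1}$. Then $U'=U+(\gamma_{h'}-\gamma_h)U'Q_\pi U$. The operator $U'$ has norm $h'$, and $1+(\gamma_{h'}-\gamma_h)h'=h'/h$. Apply the identity to $|g|$.

(b) For any policy $\pi$,
$$q^\pi-q=(I-\gamma_hQ_\pi)^{-1}(g+\gamma_hQ_\pi q-q)\le(I-\gamma_hQ_\pi)^{-1}e,$$
with equality when $\pi$ is greedy for $q$. For the greedy policy, it follows that
$$q-\|e\|_{Q,h}\le q^\pi\le q^*\le q+\|e\|_{Q,h}.$$
Hence $v^\pi\ge v-\|e\|_{Q,h}$ and $v^*\le v+\|e\|_{Q,h}$. ∎

**Proof of Theorem 4.2.** Let $\Psi$ consist of the vectors $\nu(s\phi)$, where $\nu$ is a $(Q,h)$-occupancy and $s:\mathcal Z\to\{-1,1\}$ is measurable. Then
$$\|\phi^\top\theta\|_{Q,h}=\sup_{\psi\in\Psi}\psi^\top\theta.$$
The set $\Psi$ is bounded, and this identity shows that it spans $\mathbb R^d$. Choose finitely many $\psi_i=\nu_i(s_i\phi)$ and probabilities $\rho_i$ such that $G=\sum_i\rho_i\psi_i\psi_i^\top$ satisfies $\psi^\top G^{-1}\psi\le2d$ on $\Psi$.

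Draw $i\sim\rho$ and $Z\sim\nu_i/h$, and set
$$Y=\sqrt{2d}\,h\,s_i(Z)\,G^{-1/2}\psi_i.$$
For $f=\phi^\top\theta$ we get $\mathbb E[Yf(Z)]=\sqrt{2d}\,G^{1/2}\theta$, so Cauchy–Schwarz gives item 1. Item 2 follows from $|G^{-1/2}\psi_i|\le\sqrt{2d}$. Finally,
$$\mathbb E[(y^\top Y)^2g(Z)]=2dh\sum_i\rho_i(y^\top G^{-1/2}\psi_i)^2\,\nu_i(g)\le2dh\|g\|_{Q,h}.\qquad∎$$

## Appendix B. Total Variance of Differences

In Appendices B and C, the hypotheses of Theorem 4.4 hold and $e_w=e_w^P$. For $\Lambda\ge1$, let
$$\mathcal W[\Lambda]=\{w\in\mathcal W:ch\le\Lambda,\ \|e_w\|_{P,h}\le\Lambda\}.$$
Chaining requires a total variance bound that shrinks with the distance between two value functions.

**Lemma B.1.** Let $w,w'\in\mathcal W[\Lambda]$ and $\tau\in(0,8]$ satisfy $5\|w-w'\|\le\tau$. Put $u=v_w-v_{w'}$, $f=f_0-f_0'$, and
$$S(z)=\int\big(\beta u(x)-f(z)\big)^2P(dx|z).$$
Then $\|S\|_{Q,h}\le120\,\tau\Lambda$.

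**Proof.** Let $\nu$ be a $(P,h)$-occupancy with initial state $x_0$. For any $v$ on $\mathcal X$, telescoping gives $\nu(v-\gamma_hPv)=v(x_0)$. Since $\nu$ has mass $h$,
$$|\nu(v-\beta'Pv)|\le2\|v\|_\infty\qquad\text{for }\beta'\in[\gamma_h,1].\tag{7}$$

Let $A_w=v_w-\beta Pv_w$. As $v_w\ge q_w\ge f_0-c$, we have $A_w\ge-c-e_w$. Hence $|A_w|\le A_w+2c+2|e_w|$, and (7) gives
$$\nu(|A_w|)\le6+2\Lambda+2\Lambda\le10\Lambda.$$
The same holds for $w'$.

We have $\|u\|_\infty,\|f\|_\infty\le\tau$, $\ \beta Pu-f=e_w-e_{w'}$, and $u-\beta Pu=A_w-A_{w'}$. Therefore
$$\begin{aligned}
S&=\beta^2Pu^2-(\beta Pu)^2+(\beta Pu-f)^2\\
&\le(Pu^2-u^2)+(u-\beta Pu)(u+\beta Pu)+(\beta Pu-f)^2\\
&\le(Pu^2-u^2)+2\tau\big(|A_w|+|A_{w'}|\big)+2\tau\big(|e_w|+|e_{w'}|\big).
\end{aligned}$$
Integrate against $\nu$, using (7) with $v=u^2$ and $\beta'=1$. Taking the supremum over $\nu$ gives
$$\|S\|_{P,h}\le2\tau^2+44\tau\Lambda\le60\tau\Lambda.$$

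It remains to pass to $Q$. We have
$$0\le\frac S{3\tau^2}=\frac{\beta^2Pu^2}{3\tau^2}+\frac f\tau\cdot\frac{f-2\beta Pu}{3\tau},$$
so $S/(3\tau^2)\in\mathcal G$. Definition 4.3 yields $\|S\|_{Q,h}\le2\max\{3\tau^2,60\tau\Lambda\}=120\tau\Lambda$. ∎

## Appendix C. Proof of Theorem 4.4

We use Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) in the following form. If $|\xi|\le U$ and $\mathbb E\xi^2\le V$, then the mean of $n$ independent copies of $\xi$ exceeds $\mathbb E\xi+\sqrt{2Vt/n}+Ut/n$ with probability at most $e^{-t}$.

Write $\Xi=\widehat F-F_P$ and $\kappa=dDh/n$, so that $\kappa\le\eta^2/C_0\le1$. The map $\Xi$ is continuous and $\Xi(0)=0$.

**Step 1: Nets.** For each integer $\ell\ge0$, let $\Lambda_\ell=2^\ell\lambda$. The set $\mathcal W[\Lambda_\ell]$ contains $0$ and lies in the unit ball of a space of dimension at most $5d$. It therefore contains $2^{-j}$-nets $\mathcal N_{\ell,j}$, with $\mathcal N_{\ell,0}=\{0\}$, of size at most $(1+2^{j+1})^{5d}$.

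For $j\ge1$, a *link* is a pair in $\mathcal N_{\ell,j}\times\mathcal N_{\ell,j-1}$ at distance at most $3\cdot2^{-j}$. Also fix a $1/2$-net of the Euclidean unit sphere with at most $5^d$ points. For given $(\ell,j)$, the number of choices of a link and a direction in this net is at most
$$2^{10d(j+2)}5^d\le e^{23dj}.$$

**Step 2: Concentration on links.** For a link $(w,w')$ and a direction $y$, let
$$\xi=(y^\top Y)\big(\beta u(X')-f(Z)\big),$$
with $u$ and $f$ as in Lemma B.1. Take $\tau=15\cdot2^{-j}\le8$. Theorem 4.2 and Lemma B.1 give
$$|\xi|\le4dh\tau,\qquad\mathbb E\xi^2\le240\,dh\,\tau\Lambda_\ell.$$
Apply Bernstein's inequality with $t=30(j+\ell)D$. The total failure probability is at most
$$\sum_{j\ge1,\,\ell\ge0}e^{-7(j+\ell)D}\le\delta\sum_{j\ge1,\,\ell\ge0}e^{-7(j+\ell)}\le\delta.$$
The norm of a vector is at most twice its largest inner product with the $1/2$-net. Outside the failure event, every link thus satisfies
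$$|\Xi(w)-\Xi(w')|\le C\Big(\sqrt{\kappa\lambda\,2^{\ell-j}(j+\ell)}+\kappa\,2^{-j}(j+\ell)\Big)\le C\,2^\ell\sqrt{\kappa\lambda}\;j\,2^{-j/2},$$
where we used $j+\ell\le j2^\ell$.

**Step 3: Summation.** For $w\in\mathcal W[\Lambda_\ell]$, its nearest points in consecutive nets form links. These points start at $0$ and converge to $w$. Summing over $j$ gives $|\Xi(w)|\le C2^\ell\sqrt{\kappa\lambda}$.

Now take any $w$ with $ch\le\lambda$, and the least $\ell$ with $w\in\mathcal W[\Lambda_\ell]$. By (2),
$$2^\ell\le\max\{1,\,2\|e_w\|_{P,h}/\lambda\}\le1+4|F_P(w)|/\lambda.$$
Hence $|\Xi(w)|\le C\sqrt\kappa\,(\sqrt\lambda+|F_P(w)|)$, where $C$ does not depend on $C_0$. Choosing $C_0\ge C^2$ proves (3). ∎

## Appendix D. Proofs for Section 5

### D.1 Proof of Theorem 5.1

Work on the event (3) with $\lambda=1$. Then $P$ satisfies (4).

By density and $|Y|\le2dh$, some $K\in\mathcal P_0$ has $\sup_w|F_K(w)-F_P(w)|\le\eta/2$. This kernel also satisfies (4), because
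$$|\widehat F-F_K|\le\eta(1+|F_P|)+\eta/2\le\eta(1+|F_K|)+\eta.$$
So the output $Q'$ satisfies (4).

**Step 1: Comparison of the two kernels.** Let $(K_1,K_2)$ be either ordering of $(P,Q')$. Let $g\in\mathcal G$ satisfy $\|g\|_{K_1,h'}\le1$. We claim that some $e\in\mathcal L$ satisfies
$$\|e\|_{P,h'}\le\tfrac12,\qquad\|g\|_{K_2,h'}\le1+\|e\|_{K_2,h'}.\tag{8}$$

Let $q$ and $v$ be the optimal value functions for kernel $K_1$, reward $g$, and discount $\beta=\gamma_{h'}$. They take values in $[0,1]$, and $q=g+f_0$ with $f_0=\beta K_1v\in\mathcal L_1$. Thus $q=q_w$ and $g=g_w$ for some $w$ with $c=0$ and $e_w^{K_1}=0$.

Inequality (4) for $K_1$ gives $|\widehat F(w)|\le2\eta$. Inequality (4) for $K_2$ then gives
$$|F_{K_2}(w)|\le\frac{4\eta}{1-2\eta}\le8\eta.$$
Put $e=e_w^{K_2}$. Lemma 4.1(a) and (2) yield $\|e\|_{P,h'}\le16\eta h'/h=1/2$. The second part of (8) is Lemma 4.1(b) for $K_2$.

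**Step 2: The two proxy inequalities.** With $(K_1,K_2)=(Q',P)$, (8) shows that $\|g\|_{Q',h'}\le1$ implies $\|g\|_{P,h'}\le3/2$.

For the other direction, let
$$\Gamma=\sup\{\|f\|_{Q',h'}:f\in\mathcal L,\ \|f\|_{P,h'}\le1\}\le h'.$$
With $(K_1,K_2)=(P,Q')$, (8) shows that $\|g\|_{P,h'}\le1$ implies $\|g\|_{Q',h'}\le1+\Gamma/2$. Every $f$ in the supremum lies in $\mathcal L_1$, so we may take $g=|f|$. This gives $\Gamma\le1+\Gamma/2$, and hence $\Gamma\le2$. Therefore $\|g\|_{P,h'}\le1$ implies $\|g\|_{Q',h'}\le2$ for all $g\in\mathcal G$.

Applying these two implications to $g/\max\{1,\|g\|_{K_1,h'}\}\in\mathcal G$ gives Definition 4.3. ∎

### D.2 Proof of Theorem 5.2

Let $\bar B$ be the power of two in $[B,2B)$, and put $\lambda=1+h/\bar B$. Work on the event (3), which covers $\mathcal W_r(\bar B)$ for every $r$. Fix $r$ with $\operatorname{sp}(v_r^*)\le2B$.

**Step 1: The scale $\bar B$ qualifies.** Let $\bar v\in[-H,H]$ be the midpoint of the range of $v_r^*$. Set
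$$f_0=\frac{\gamma P(v_r^*-\bar v)}{2\bar B},\qquad c=\frac{1+\bar v/H}{2\bar B}.$$
These define a point $w^*\in\mathcal W_r(\bar B)$. The Bellman equation gives $q_{w^*}=(q_r^*-\bar v)/(2\bar B)$, so $e_{w^*}^P=0$. By (3), $|\widehat F(w^*)|\le\eta\sqrt\lambda$. The selected scale $b$ is therefore at most $\bar B$.

**Step 2: Rescaling the selected point.** Let $\widehat w\in\mathcal W_r(b)$ be the selected minimizer, and put $w=(b/\bar B)\widehat w\in\mathcal W_r(\bar B)$. When $f_2=f_3=0$, both $q_w$ and $\widehat F(w)$ are positively homogeneous in $w$. So $q_w$ and $q_{\widehat w}$ have the same greedy policy, and (5) gives
$$|\widehat F(w)|\le\eta\,\frac{\sqrt{b^2+hb}}{\bar B}\le\eta\sqrt\lambda.$$

**Step 3: Performance bound.** By (3) and $\eta\le1/2$, we have $|F_P(w)|\le4\eta\sqrt\lambda$. Then (2) and Lemma 4.1(a) give $\|e_w^P\|_{P,H}\le8\eta\sqrt\lambda\,H/h$.

By Lemma 4.1(b), the greedy policy is $(16\eta\sqrt\lambda\,H/h)$-optimal for the reward $g_w$. This reward equals $r/(2\bar B)$ plus a constant. The suboptimality for $r$ is thus at most
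$$32\eta\frac Hh\sqrt{\bar B^2+h\bar B}\le64\eta\frac Hh\sqrt{B^2+hB}.\qquad∎$$

### D.3 Proof of Theorem 5.3

**Sample count.** The sequence $\bar h_k$ is increasing, and $\bar h_k^2/\bar h_{k-1}=2^{1-(R-k)}N$. If round $k<R$ is not skipped, then $h_k>1$ and $h_{k-1}<H$. Hence $h_k\le\bar h_k$ and $h_{k-1}\ge\bar h_{k-1}$.

The quantity $h/\eta^2$ in this round is $2^{10}h_k^2/h_{k-1}\le2^{11-(R-k)}N$. In round $R$ it is $2^{14}N$. Also $d+\log(1/\delta_k)\le(R-k+2)D$, and rounding up at most doubles each sample size. The total is at most
$$2^{15}C_0\,dDN\sum_{j\ge0}(j+2)2^{-j}\le C\,dDN.$$

**Accuracy.** Since $h_0=1$, the kernel $Q_0$ is an $h_0$-proxy. Put $h=h_{R-1}$. As $h\le N$, the last round has $\eta\le1/2$.

Apply Theorems 5.1 and 5.2 conditionally on the preceding rounds. With probability at least $1-\sum_{k=1}^R\delta_k\ge1-\delta$, every reward under consideration has suboptimality at most
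$$\frac H2\sqrt{\frac{B+B^2/h}N}.$$
We have $h\ge\min\{H,\tfrac12N^{1-2^{1-R}}\}$ and $B\le H$. Thus $B^2/h\le B+2B^2/N^{1-2^{1-R}}$, which gives (6).

For $N=N_R$, the right side of (6) is at most $\varepsilon$. Finally, let $R=\lceil\log_2\log_2(4H)\rceil$ and $\omega=1/(2^R-1)$. Then $\omega\le1$ and $B^\omega\le2$, so $(BH/\varepsilon)^{1+\omega}\le2BH^2/\varepsilon^2$. ∎

### D.4 Proof of Corollary 5.4

Normalize $u$ so that $0\le u\le B$, and let $T$ be the discounted Bellman optimality operator. The assumed equation gives
$$T(H\rho^*+u)\le H\rho^*+u,\qquad T(H\rho^*+u-B)\ge H\rho^*+u-B.$$
Hence $\|v^*-H\rho^*\|_\infty\le B$, and $\operatorname{sp}(v^*)\le2B$.

Since $N^{2^{-R}}\le2$ and $B\le N$, (6) shows that $\pi=\widehat\pi_r$ is $2H\sqrt{B/N}$-optimal. Telescoping the Bellman equation of $\pi$ along a trajectory shows that its lower limiting average reward is at least
$$\frac{\inf v^\pi}H\ge\rho^*-\frac BN-2\sqrt{\frac BN}\ge\rho^*-3\sqrt{\frac BN}.\qquad∎$$

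## Appendix E. Proof of Theorem 6.1

The instances below have span at most $B/2$. If $B<4$, we may therefore use the instances for $B=4$. So assume $4\le B\le H$, and in part (b) assume $d\ge2^{12}\log^2B$.

### E.1 Hard Instances

Split $m=d-2$ coordinates into blocks of sizes $m_1\le\dots\le m_L$. Choose gaps
$$\Delta_1\ge\dots\ge\Delta_L=\frac{32\varepsilon}{BH},\qquad\sum_k\Delta_k\le\frac14.$$
Both the actions $a$ and the unknown parameter $\sigma$ range over $\{-1,1\}^m$. Write $a_k,\sigma_k$ for their blocks, and let $s_k(a)=a_k^\top\sigma_k/m_k$.

There are two states: $x_0$ with reward $1$, and $x_1$ with reward $0$. From $x_1$, the chain moves to $x_0$ with probability $1/B$. From $x_0$, it moves to $x_1$ with probability
$$p_\sigma(a)=\frac1B+\sum_{k=1}^L\Delta_k\big(1-s_k(a)\big)\in\Big[\frac1B,\frac34\Big].$$
Assumption 3.1 holds with $\phi(x_0,a)=(1,0,a)$ and $\phi(x_1,a)=(0,1,0)$. Always playing $\sigma$ is optimal, and
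$$v^*(x_0)-v^*(x_1)=\frac1{1-\gamma(1-2/B)}\in\Big[\frac B3,\frac B2\Big].\tag{9}$$

For a Markov policy $(\pi_t)$, define $\bar a=H^{-1}\sum_t\gamma^t\,\mathbb E_{a\sim\pi_t(\cdot|x_0)}[a]\in[-1,1]^m$. This vector is a function of the policy alone.

**Lemma E.1.** If the policy is $\varepsilon$-optimal, then $s_L(\bar a)\ge1/2$.

**Proof.** Start at $x_0$, and let $y_t$ be the probability of being at $x_0$ at time $t$. Then
$$y_{t+1}=\tfrac1B+\big(1-\tfrac2B-u_t\big)y_t,\qquad u_t=\mathbb E_{\pi_t}[p_\sigma(a)]-\tfrac1B.$$
Put $u_t'=\Delta_L(1-\mathbb E_{\pi_t}[s_L(a)])$, so that $0\le u_t'\le\min\{u_t,1/B\}$. Let $y'$ and $y^*$ solve the same recursion from $1$, with $u_t$ replaced by $u_t'$ and by $0$ respectively. Induction gives $y_t\le y_t'$ and $y_t'\ge1/3$. Moreover,
$$y_{t+1}^*-y_{t+1}'=\big(1-\tfrac2B\big)(y_t^*-y_t')+u_t'y_t'.$$
By (9) and $\gamma\ge3/4$, the suboptimality at $x_0$ is at least
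$$\sum_t\gamma^t(y_t^*-y_t')\ge\frac34\cdot\frac B3\cdot\frac13\sum_t\gamma^tu_t'\ge2\varepsilon\big(1-s_L(\bar a)\big).\qquad∎$$

### E.2 Tools from Information Theory

Draw $\sigma$ uniformly, and consider a successful algorithm with budget $n$. It can simulate queries at $x_1$ by itself, so assume that all queries are at $x_0$. After fixing its internal randomness, we obtain a deterministic algorithm for which
$$\mathbb P(E_L)\ge1-\delta,\qquad E_L=\{s_L(\bar a)\ge1/2\}.$$
Here $\mathbb P$ is the joint law of $\sigma$ and the transcript. We use four standard facts.

**(F1)** For $0<p'\le3/4$, the Bernoulli divergence satisfies $\operatorname{kl}(p,p')\le4(p-p')^2/p'$. Divergences of transcripts add over queries by the chain rule.

**(F2)** For any event $E$, data processing gives $\operatorname{KL}(\mathbb P_1\|\mathbb P_2)\ge\mathbb P_1(E)\log\frac1{\mathbb P_2(E)}-\log2$.

**(F3)** For fixed $a\in[-1,1]^m$, the event $s_k(a)\ge1/2$ has probability at most $\min\{1/2,e^{-m_k/8}\}$, by symmetry and Hoeffding's inequality.

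**(F4)** Suppose that flipping any one coordinate of block $k$ changes the conditional law of an observation $O$ given $\sigma$ by a divergence of at most $J$. Then $I(\sigma_k;O)\le m_kJ$. Indeed, by independence and the chain rule, $I(\sigma_k;O)$ is at most the sum of the informations about its coordinates, each conditioned on all other coordinates of $\sigma$. By convexity, each term is at most $J$.

If the output is independent of the uniform block $\sigma_L$ under a law $\mathbb Q$, then (F3) and (F2), applied to $E_L^c$, give
$$\operatorname{KL}(\mathbb Q\|\mathbb P)\ge\tfrac12\log(1/\delta)-\log2\ge\tfrac14\log(1/\delta).\tag{10}$$

### E.3 Proof of Part (a)

Take $L=1$ and write $\Delta=\Delta_1$.

**Confidence term.** Under $\mathbb Q$, keep $\sigma$ uniform but answer every query with transition probability $1/B+\Delta$. The transcript is independent of $\sigma$, and $\mathbb E[s_1(a)^2]=1/m$ for each action. By (F1), $\operatorname{KL}(\mathbb Q\|\mathbb P)\le4nB\Delta^2/m$. Then (10) gives
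$$n\ge\frac{m\log(1/\delta)}{16B\Delta^2}.$$

**Dimension term.** Flipping one coordinate changes $p_\sigma(a)$ by $2\Delta/m$. By (F1) and (F4), the transcript $O$ satisfies $I(\sigma;O)\le16nB\Delta^2/m$.

Apply (F2) and (F3) to the joint law of $(\sigma,O)$ and the product of its marginals. This gives $I(\sigma;O)\ge\frac{15}{16}\cdot\frac m8-\log2$, which is at least $m/16$ when $m\ge16$. In that case,
$$n\ge\frac{m^2}{256B\Delta^2}.$$
For $m<16$, the confidence term already has the required order. Since $m\ge d/3$ and $1/(B\Delta^2)=2^{-10}BH^2/\varepsilon^2$, part (a) follows. ∎

### E.4 Proof of Part (b)

Let $\omega=1/(2^R-1)$ and $M=(BH/\varepsilon)^{1+\omega}$. If $M\le BH^2/\varepsilon^2$, part (a) suffices. Otherwise,
$$M^{2^{-R}}=(BH/\varepsilon)^\omega>H/\varepsilon\ge2^9.\tag{11}$$
We then have $2^R\le2\log B$. This is clear for $R=1$. For $R\ge2$, (11) gives $B^\omega>(H/\varepsilon)^{2/3}>e$, so $2^R-1<\log B$.

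**Step 1: Choice of scales.** The gaps are chosen so that block $k+1$ is hidden by noise until the queries agree with block $k$. Take $L=R+1$ and
$$\Delta_k=32\cdot2^{-8(L-k)}M^{-1+2^{1-k}}.$$
Then $\Delta_L=32\varepsilon/(BH)$ and $\Delta_1\le1/8$. By (11), $\Delta_{k+1}\le\Delta_k/2$, so the gaps sum to at most $1/4$.

Set $m_k=\lfloor m2^{k-L-1}\rfloor$ for $k\le R$, and give the remaining coordinates to block $L$. Using $m\ge2^{11}\log^2B$ and $2^R\le2\log B$, we obtain
$$m_k\ge m2^{k-L-2}\ge256\log B,\qquad\sum_{k=1}^L\frac1{m_k}\le\frac1{128},\qquad\frac{\Delta_{k+1}^2}{\Delta_k}=\frac{2^{13-8(R-k)}}M.\tag{12}$$

**Step 2: Confidence term.** Under $\mathbb Q$, keep $\sigma$ uniform, and answer round $k$ using $p_\sigma$ with $s_l$ replaced by $0$ for all $l>k$. The query list of round $k$ is then independent of $(\sigma_k,\dots,\sigma_L)$, and the output is independent of $\sigma_L$.

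Condition on the list of round $k$. By (F1), independence of the blocks, (F3) and (12), each of its queries contributes to $\operatorname{KL}(\mathbb Q\|\mathbb P)$ at most
$$4\,\mathbb E\Big[\Big(\sum_{l>k}\Delta_ls_l\Big)^2\Big]\,\mathbb E\Big[\frac1{1/B+\Delta_k(1-s_k)}\Big]\le\frac{8\Delta_{k+1}^2}{m_{k+1}}\Big(\frac2{\Delta_k}+Be^{-m_k/8}\Big)\le\frac C{mM}.$$
Thus (10) gives $n\ge C^{-1}mM\log(1/\delta)$.

**Step 3: Dimension term.** For $k\le R$, let $E_k$ be the event that more than $n/B^2$ queries of round $k$ satisfy $s_k(a)\ge1/2$. If that list is independent of $\sigma_k$, then (F3), Markov's inequality and (12) bound the probability of $E_k$ by
$$B^2e^{-m_k/8}\le e^{-m_k/16}.\tag{13}$$
The same bound holds for $E_L$ if the output is independent of $\sigma_L$.

For $0\le k\le R$, let $O_k$ be the transcript of the first $k$ rounds with one modification. In the first round $l\le k$ in which $E_l$ occurs, the interaction stops before the answers are given, and the stop is recorded. This stopping rule does not involve $\sigma_{k+1}$.

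Let $k\ge1$, and let $\sigma'$ differ from $\sigma$ in one coordinate of block $k+1$. An answered query of round $l\le k$ has $p_{\sigma'}(a)\ge\Delta_l/2\ge\Delta_k/2$, with at most $n/B^2$ exceptions per round. The exceptions have $p_{\sigma'}(a)\ge1/B$. Since $R\le B$,
$$\sum_{\text{answered }a}\frac1{p_{\sigma'}(a)}\le\frac{2n}{\Delta_k}+\frac{Rn}B\le\frac{3n}{\Delta_k}.$$
The flip changes each transition probability by $2\Delta_{k+1}/m_{k+1}$. So (F1) and (F4) give
$$I(\sigma_{k+1};O_k)\le\frac{48\,n\,\Delta_{k+1}^2}{m_{k+1}\Delta_k}.$$
For $k=0$, this information is zero.

The event $G_k=E_{k+1}\cap E_1^c\cap\dots\cap E_k^c$ is determined by $(\sigma_{k+1},O_k)$. By (13), its probability under the product of the marginals is at most $e^{-m_{k+1}/16}$. Hence (F2) and (12) yield
$$\mathbb P(G_k)\le\frac{16\big(I(\sigma_{k+1};O_k)+\log2\big)}{m_{k+1}}\le\frac{Cn\,2^{-6(R-k)}}{m^2M}+\frac{16}{m_{k+1}}.$$
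The events $G_0,\dots,G_R$ cover $E_L$. Summing gives
$$\frac{15}{16}\le\frac{Cn}{m^2M}+\frac18,$$
so $n\ge C^{-1}m^2M$. Together with Step 2, this proves $n\ge C^{-1}dDM=C^{-1}dDN_R$. ∎
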